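# Sharp Approximation Thresholds for Block-Diagonal Two-Stage Robust Optimization with Polynomially Many Integer Programs

Claude

*Autonomous unpublished manuscript*

Hashemi Doulabi, Jaillet, Pesant, and Rousseau reduce two-stage robust models with block-diagonal recourse to a single stage and solve them by a Benders algorithm. We determine the optimality gap that can be guaranteed on these models by solving polynomially many mixed-integer programs. We assume bounded variables, nonnegative costs, and explicitly listed right-hand sides for each block. For every class of instances closed under taking copies and adding constraints to the uncertainty set, the best guarantee for a lower bound equals the worst ratio between deterministic and randomized first-stage decisions, unless the polynomial hierarchy collapses. We compute this threshold for two applications. For nurse planning with budget constraints on the scenarios and a ratio $\lambda>1$ of second-stage to first-stage wages, it is
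$$\gamma(\lambda)=\Big(1-\tfrac{\lfloor\lambda\rfloor}{\lambda}\big(1-\tfrac1\lambda\big)^{\lfloor\lambda\rfloor}\Big)^{-1}.$$
A plan with certified ratio $(1+\eta)\gamma(\lambda)$ can be found with $O(\lambda/\eta^2)$ subproblems, whatever the horizon. Any fixed ratio below $\gamma(\lambda)$ requires exponentially many Benders cuts in the worst case, with no complexity assumption. For the two-echelon supply chain problem with arbitrary nonnegative costs and $n$ local scenarios, the threshold is $(1+o(1))\ln n/\ln\ln n$.

*Key words:* two-stage robust optimization, Benders algorithm, hardness of approximation, polynomial hierarchy.

## 1. Introduction

Exact methods for two-stage robust optimization usually rely on a mixed-integer programming (MIP) solver. They alternate between a master problem, which protects against a few scenarios, and a subproblem, which looks for a scenario that has been overlooked. On large instances they are stopped early and report a gap. NP-hardness says little about how small this gap can be made, because these methods already solve NP-hard problems in every iteration.

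Hashemi Doulabi et al. (2021), abbreviated HJPR below, study models with an implicitly given finite uncertainty set and a block-diagonal recourse matrix. By copying each block once for each of its right-hand sides, they obtain a single-stage problem with a bilinear objective. Their Benders algorithm for this problem converges, but the iteration bounds they prove can be exponential. On their nurse planning instances, its average gap grows from 0.05% for two weeks to 5.11% for four weeks. We ask how far better stopping conditions, better cuts, or a different algorithm could improve the worst case.

Our main contribution is an exact answer. Taking the convex hull of the feasible set of the HJPR reformulation gives a lower bound $V$, which is the optimal cost of a randomized first-stage decision. Standard tools compute $V$ with polynomially many MIPs. We show that any single instance with a gap between $V$ and the optimum can be turned into a $\Sigma_2^p$-hardness proof with essentially the same gap. The reduction only copies the instance and adds constraints to its uncertainty set. Hence, on classes closed under these operations, $V$ has the best possible worst-case guarantee unless the polynomial hierarchy collapses.

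We then determine the worst gap for both applications of HJPR and give algorithms that find solutions matching it. In nurse planning the transition is abrupt: a constant number of cuts certifies any fixed ratio above $\gamma(\lambda)$, while exponentially many are needed for any fixed ratio below it. The matching nurse instances use budget constraints of the kind that HJPR impose in their supply chain model. Without budget constraints we prove an exponential cut bound for a smaller ratio. The supply chain threshold holds for their model as stated, with costs that need not be metric.

Section 2 reviews related work. Section 3 presents the model and the bound $V$. Section 4 gives the general lower bounds, Section 5 treats the applications, and Section 6 concludes. Proofs that do not appear in the text are in the electronic companion.

## 2. Literature review

Column-and-constraint generation (Zeng and Zhao 2013), its inexact version (Tsang et al. 2023), and the algorithms of HJPR all obtain lower bounds from a subset of the scenarios. The complexity of solving robust problems exactly has been studied by Goerigk et al. (2022), Grüne and Wulf (2023), and Poss et al. (2026). The last paper gives a systematic classification. With bounded integer variables and uncertainty, single-stage problems are $\Sigma_2^p$-complete and two-stage problems are $\Sigma_3^p$-complete. Such results do not identify which gap remains attainable. Feige et al. (2007) study approximation with exponentially many scenarios, but in polynomial time without a MIP solver.

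Convexified and randomized decisions are well established (Buchheim and Kurtz 2017, Kämmerling and Kurtz 2020, Delage and Saif 2022), and our Theorem 1 is a routine adaptation of the oracle arguments in the first two of these papers. Chen et al. (2017) compute randomized robust solutions and show that finding good deterministic ones is NP-hard. Their hard instances list the scenarios explicitly, so a single MIP solves them.

Hardness of approximation at the second level of the polynomial hierarchy goes back at least to Ko and Lin (1995). Umans (1999) and Mossel and Umans (2002) introduced the use of dispersers and related codes for this purpose. Dick and Umans (2009) match one such bound by an algorithm with an NP oracle. We take the idea of encoding the existential variables from this line of work, and our code is a simple extractor code in the sense of Ta-Shma and Zuckerman (2004). Turning every relaxation gap into a hardness result is in the spirit of Raghavendra (2008), whose setting and proof are different. To our knowledge, neither such a transfer for robust optimization nor the two thresholds have appeared before.

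We also use the sampling argument of Althöfer (1994) and Lipton and Young (1994), and online gradient descent (Zinkevich 2003), which Ben-Tal et al. (2015) brought to robust optimization. For integer $\lambda$, the constant $\gamma(\lambda)$ is the familiar randomized ski-rental ratio (cf. Karlin et al. 1994), and our rounding uses geometric weights as in that problem.

## 3. Model and convexification

The two-stage problem of HJPR is
$$\text{(P1)}\qquad \min_{x\in\mathcal X}\ \max_{u\in\mathcal U}\ F(x,u),$$
$$F(x,u)=c_1^\top x+\sum_{k\in\mathcal K}\min\{c_{2k}^\top y_k:\ y_k\in\mathcal Y_k,\ C_ky_k\le b_k-A_kx-B_ku\}.$$
We assume that the data are rational, that $\mathcal X$ and the $\mathcal Y_k$ are bounded mixed-integer linear sets, and that $\mathcal U$ is a nonempty bounded set of integer points given by linear constraints. We also assume that (P1) is feasible and that $F\ge0$.

For each block $k$, the input lists the values $e_{ks}$, $s\in\mathcal S_k$, that $B_ku$ can take. A list may contain further values if they exclude no feasible first-stage solution. We use the following notation.

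- $w(u)$: The binary vector with $w_{ks}(u)=1$ exactly when $B_ku=e_{ks}$.
- $(\mathcal X,\mathcal Y')$: The set of pairs $(x,y')$ with $x\in\mathcal X$, $y'_{ks}\in\mathcal Y_k$, and $C_ky'_{ks}\le b_k-A_kx-e_{ks}$ for all $k,s$.
- $\mathcal X_F$: The set of feasible first-stage solutions, which is the projection of $(\mathcal X,\mathcal Y')$.
- $\ell_w(x,y')$: The function $c_1^\top x+\sum_{k,s}w_{ks}\,c_{2k}^\top y'_{ks}$.
- $Z(x)$: The worst-case cost $\max_{u\in\mathcal U}F(x,u)$.
- $Opt$: The optimal value of (P1).

HJPR prove that (P1) is equivalent to their single-stage model
$$\text{(P4)}\qquad \min_{(x,y')\in(\mathcal X,\mathcal Y')}\ \max_{u\in\mathcal U}\ \ell_{w(u)}(x,y').$$
Their *subproblem* maximizes a linear function of $w(u)$ over $\mathcal U$. Their *master problem* has one cut for each scenario in a set $\mathcal R\subseteq\mathcal U$, and its optimal value is
$$LB(\mathcal R)=\min_{x\in\mathcal X_F}\max_{u\in\mathcal R}F(x,u).$$

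We convexify (P4) and define
$$V=\min_{(x,y')\in\operatorname{conv}(\mathcal X,\mathcal Y')}\ \max_{u\in\mathcal U}\ \ell_{w(u)}(x,y').\tag{1}$$
Clearly $V\le Opt$. When $V>0$, we call $Opt/V$ the *randomization gap*.

An algorithm is *MIP-polynomial* if it is deterministic and runs in polynomial time when each call to an exact MIP solver counts as one step. This is the same as polynomial time with an NP oracle.

**THEOREM 1.**

*(a) $V$ is the minimum of $\max_u\mathbb E_{x\sim\mu}F(x,u)$ over finitely supported distributions $\mu$ on $\mathcal X_F$. The minimum is attained by the uniform distribution on a list $x^1,\dots,x^q$ of rational points, with repetitions allowed.*

*(b) A MIP-polynomial algorithm computes $V$ and an optimal solution of (1).*

*(c) Some set $\mathcal R$ of at most $1+\sum_k|\mathcal S_k|$ scenarios satisfies $LB(\mathcal R)\ge V$.*

Since $F\ge0$, part (a) shows that $V=0$ implies $Opt=0$.

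## 4. Lower bounds

In this section we show that $V$ cannot be improved upon in the worst case, first for the Benders algorithm and then for all MIP-polynomial algorithms. We use two operations on instances.

- *Copying.* The instance $I^N$ consists of $N$ independent copies of $I$. Its uncertainty set is $\mathcal U^N$ and its cost is $\sum_{i=1}^NF(x_i,u_i)$. Thus $Opt(I^N)=N\,Opt(I)$.
- *Restriction.* We add binary uncertain parameters that do not enter the recourse problem, and we add linear constraints to the uncertainty set. Every value of $B_ku$ that was attainable must remain attainable.

Neither operation changes the individual blocks.

### 4.1. Benders algorithm

**THEOREM 2.** *Let $x^1,\dots,x^q\in\mathcal X_F$ satisfy $\frac1q\sum_jF(x^j,u)\le v$ for all $u\in\mathcal U$. Suppose that all values $F(x^j,u)$ lie in an interval of length $\Delta>0$. Then every set $\mathcal R$ of $m\ge1$ scenarios of $I^N$ satisfies*
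$$LB(\mathcal R)\le Nv+\Delta\sqrt{\tfrac12N\ln m}.$$

By Theorem 1(a) we may take $v=V(I)$. For a fixed ratio $g$ with $1\le g<Opt(I)/V(I)$, reaching $LB(\mathcal R)\ge Opt(I^N)/g$ therefore takes $2^{\Omega(N)}$ cuts, however the scenarios are chosen.

This covers the Benders and hybrid Benders algorithms of HJPR, with or without their stopping conditions, as well as column-and-constraint generation. Each of these methods reports a lower bound of at most $LB(\mathcal R)$, where $\mathcal R$ is the set of scenarios it has generated.

### 4.2. Arbitrary algorithms

Another algorithm could notice that $I^N$ decomposes and solve the copies separately. We now couple the copies so that no such shortcut exists. Consider a formula
$$\Phi:\quad\exists\alpha\in\{0,1\}^r\ \ \forall\beta\ \ \varphi(\alpha,\beta),$$
where $r\geq 1$ and $\varphi$ is a Boolean formula. Deciding whether $\Phi$ is true is $\Sigma_2^p$-complete (Stockmeyer 1976).

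We encode each assignment $\alpha$ as a choice of one solution $x^j$ in every copy. A scenario *exposes* $\alpha$ if this choice costs noticeably more than a uniformly random choice. The code is such that all exposed assignments can be listed efficiently. We admit a scenario only if it comes with a refutation of every assignment it exposes. If $\Phi$ is false, this excludes nothing. If $\Phi$ is true, an irrefutable assignment gives a deterministic solution that is almost as good as a randomized one.

Lemma 1 states this in terms of cost tables, and Theorem 3 applies it to (P1). A *table* is a rational matrix $T\in[0,1]^{N\times q}$, and $\bar T_i$ denotes the mean of its $i$-th row. A verifier *accepts* a table if it does so for some certificate.

**LEMMA 1.** *Let $q$ and $1/\eta$ be positive integers. From $\Phi$, $q$, and $\eta$ one can compute an integer $N\le(128rq/\eta^4)^3$ in time polynomial in $|\Phi|$, $q$, and $1/\eta$. There is a verifier for $N\times q$ tables, with running time polynomial in these quantities and in the size of the table, such that:*

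*(a) every table whose rows are all equal is accepted;*

*(b) if $\Phi$ is false, every table is accepted;*

*(c) if $\Phi$ is true, there are columns $j_1,\dots,j_N$ such that every accepted table satisfies $\sum_iT_{ij_i}\le\sum_i\bar T_i+\eta N$.*

**THEOREM 3.** *Fix an instance $I$ and a rational $\eta>0$. From $\Phi$ one can compute in polynomial time an integer $N$ and a restriction $I_\Phi$ of $I^N$ such that*

- *if $\Phi$ is false, then $Opt(I_\Phi)=N\,Opt(I)$;*
- *if $\Phi$ is true, then $Opt(I_\Phi)\le N(V(I)+\eta)$.*

The next corollary identifies the threshold.

**COROLLARY 1.** *Let $\mathcal C$ be a class of instances closed under copying and restriction, and let $g^*$ be the supremum of its randomization gaps.*

*(a) If $g^*<\infty$, a MIP-polynomial algorithm computes a number $L$ with $Opt/g^*\le L\le Opt$ on $\mathcal C$.*

*(b) Let $1\le g<g^*$. Suppose that a MIP-polynomial algorithm always computes on $\mathcal C$ a number $L$ with $Opt/g\le L\le Opt$, or always computes a solution $x\in\mathcal X_F$ with $Z(x)\le g\,Opt$. Then $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, and the polynomial hierarchy collapses.*

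*Proof.* For (a), take $L=V$. For (b), choose $I\in\mathcal C$ and $\eta>0$ with $g(V(I)+\eta)<Opt(I)$, and run the algorithm on $I_\Phi$. In the first case, $\Phi$ is true exactly when $L\le N(V(I)+\eta)$. In the second case, $\Phi$ is true exactly when $Z(x)<N\,Opt(I)$. We can compute $Z(x)$ with one MIP for each pair $(k,s)$ and one subproblem. □

In particular, unless the hierarchy collapses, no MIP reformulation that can be built in polynomial time has a better guarantee than $g^*$.

## 5. Applications

We now compute the randomization gap of the two applications. In both we also find first-stage solutions within the threshold, which Corollary 1(a) does not provide.

### 5.1. Two-stage nurse planning problem

Each patient follows one of several local scenarios, and each local scenario specifies an interval of days spent in the ward. This interval may lie beyond the horizon. A *budget constraint* is an upper bound on a nonnegative linear combination of the local scenario indicators, as in constraint (50) of HJPR. We allow any number of budget constraints. Their nurse model (32)–(37) is the case with none.

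- $\mathcal D$: The set of days.
- $\lambda$: The second-stage wage, a fixed rational number greater than 1. The first-stage wage is 1.
- $\rho/\delta$: The number of nurses required per patient, a fixed constant.
- $r_d(u)$: The demand $\lceil\rho s/\delta\rceil$ on day $d$, where $s$ is the number of patients in the ward.
- $\bar r_d$: The largest demand in the list for day $d$.
- $M_d$: The integer limit on second-stage hires on day $d$.

An integer plan $x$ is feasible when $x_d\ge x_d^0:=(\bar r_d-M_d)^+$ for all $d$, and we may assume $x_d\le\bar r_d$. Its cost is
$$F(x,u)=\sum_{d\in\mathcal D}x_d+\lambda\sum_{d\in\mathcal D}\big(r_d(u)-x_d\big)^+.$$
We set
$$J=\lfloor\lambda\rfloor,\qquad\kappa=1-\frac1\lambda,\qquad\gamma(\lambda)=\frac1{1-J\kappa^J/\lambda}.\tag{2}$$
For $\lambda\le2$ we have $\gamma(\lambda)=\lambda^2/(\lambda^2-\lambda+1)$. In general $\gamma(\lambda)<e/(e-1)$, and this value is the limit as $\lambda\to\infty$.

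Our algorithm works with individual shifts, for which we need some more notation.

- $\mathcal E$: The set of optional shifts $(d,l)$, where $l$ is an integer with $x_d^0<l\le\bar r_d$.
- $\mathcal E(u)$: The set of shifts $(d,l)\in\mathcal E$ with $l\le r_d(u)$.
- $x(\mathcal H)$: For $\mathcal H\subseteq\mathcal E$, the plan that adds to $x^0$ one nurse on day $d$ for each $(d,l)\in\mathcal H$.
- $C_0$: The unavoidable cost $\sum_dx_d^0$.

For $z\in[0,1]^{\mathcal E}$, we interpret $z_e$ as the probability of leaving shift $e$ unfilled and define
$$G(z)=C_0+\sum_{e\in\mathcal E}(1-z_e)+\lambda\max_{u\in\mathcal U}\sum_{e\in\mathcal E(u)}z_e.\tag{3}$$
The last sum is linear in $w(u)$, so evaluating $G$ takes one subproblem. Algorithm 1 improves $z$ by gradient steps in Lines 3 to 6. It records a lower bound in Line 7 and rounds the best iterate in Lines 8 and 9.

**Algorithm 1. Gradient and rounding algorithm**

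1. Input parameter: a rational $\eta\in(0,1]$.
2. Set $m=\lceil4\lambda/\eta^2\rceil$, $\sigma=\eta/(2\lambda)$, and $z^1=\mathbf 1$.
3. **for** $i=1$ to $m$ **do**
4. &emsp;Evaluate $G(z^i)$ and let $u^i$ attain the maximum in (3).
5. &emsp;For each $e$, let $z_e^{i+1}$ be the projection of $z_e^i+\sigma\big(1-\lambda\mathbf 1[e\in\mathcal E(u^i)]\big)$ onto $[0,1]$.
6. **end for**
7. Set $n_e=|\{i:e\in\mathcal E(u^i)\}|$ and $L=C_0+\sum_e\min\{1,\lambda n_e/m\}$.
8. Let $z$ minimize $G$ among $z^1,\dots,z^m$. Set $\mathcal H_j=\{e:z_e<\kappa^{j+1}\}$ for $j=0,\dots,J$.
9. Evaluate each $Z(x(\mathcal H_j))$. Return the best plan $x$, the bound $L$, and $\mathcal R=\{u^1,\dots,u^m\}$.

Lemmas 2 and 3 analyze the two phases of the algorithm, and Lemma 4 shows that the rounding loss is unavoidable. Together with Section 4, they give Theorem 4.

**LEMMA 2.** *In Algorithm 1 we have $L\le\min\{V,LB(\mathcal R)\}$ and $\min_iG(z^i)\le(1+\eta)L$.*

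**LEMMA 3.** *For every $z\in[0,1]^{\mathcal E}$, the sets $\mathcal H_j$ of Line 8 satisfy $\min_jZ(x(\mathcal H_j))\le\gamma(\lambda)G(z)$.*

**LEMMA 4.** *Let $\rho\le\delta$. There are instances with one budget constraint, two local scenarios per patient, and ward stays of at most one day, whose randomization gaps tend to $\gamma(\lambda)$.*

**THEOREM 4.** *Consider nurse planning with budget constraints.*

*(a) On every instance, Algorithm 1 solves $\lceil4\lambda/\eta^2\rceil+\lfloor\lambda\rfloor+1$ subproblems and no master problem. Its output satisfies*
$$L\le LB(\mathcal R)\le Opt\le Z(x)\le(1+\eta)\gamma(\lambda)L.$$

*(b) Let $\rho\le\delta$ and $1\le g<\gamma(\lambda)$. There are a constant $c>0$ and instances with arbitrarily long horizons on which $LB(\mathcal R)\ge Opt/g$ requires $|\mathcal R|\ge2^{c|\mathcal D|}$.*

*(c) Let $\rho\le\delta$ and $1\le g<\gamma(\lambda)$. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no MIP-polynomial algorithm always returns a plan with $Z(x)\le g\,Opt$, and none always returns a number in $[Opt/g,Opt]$.*

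The number of budget constraints in (b) and (c) grows with the instance. An exponential cut bound also holds with no budget constraints. The following example covers the workload $\rho/\delta=1/4$ and all the wage ratios tested by HJPR.

**OBSERVATION 1.** *Let $2\rho\le\delta$, $1<\lambda\le2$, and $M_d=1$. Consider $N$ disjoint five-day weeks, each with two patients. The first patient is in the ward on days $\{1,2,3\}$, $\{4\}$, or $\{5\}$ of the week. The second is in the ward on day $1$, $2$, or $3$. Then $Opt=(1+2\lambda)N$, while any $m$ cuts give*
$$LB(\mathcal R)\le\tfrac32(1+\lambda)N+3\sqrt{\tfrac12N\ln m}.$$

Table 1 expresses these results as gaps $100(UB-LB)/LB$. The entries are worst-case values for long horizons, so they do not predict the gaps on the random instances of HJPR.

**Table 1. Gaps (%) below which exponentially many cuts can be required.**

| $\lambda$ | 1.1 | 1.3 | 1.5 | 1.7 | 1.9 |
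|---|---|---|---|---|---|
| With budget constraints (exact threshold) | 9.01 | 21.58 | 28.57 | 31.96 | 33.21 |
| Without budget constraints (lower bound) | 1.59 | 4.35 | 6.67 | 8.64 | 10.34 |

### 5.2. Two-echelon supply chain problem

In model (47)–(57) of HJPR, the first stage opens facilities in two layers, at least one in each. Each customer $i$ then realizes a local scenario $p\in\mathcal P_i$, with demand $d_{ikp}\geq 0$ for product $k$. The scenario indicators satisfy one budget constraint $\sum_{i,p}d_{ikp}u_{ip}\le b_k$ per product. Each customer is served by one open first-layer facility, which obtains each product from an open second-layer facility. Opening costs and unit transportation costs are arbitrary nonnegative numbers, and the latter may depend on the product.

- $c(x)$: The opening cost of $x$.
- $Q_{ip}(x)$: The least cost of serving customer $i$ in local scenario $p$ from the facilities opened by $x$.
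- $n$: The total number $\sum_i|\mathcal P_i|$ of local scenarios.
- $\Gamma(n)$: The least integer $\Gamma\ge3$ with $\Gamma^{\Gamma-2}>n$.

Thus $F(x,u)=c(x)+\sum_{i,p}Q_{ip}(x)u_{ip}$ and $\Gamma(n)=(1+o(1))\ln n/\ln\ln n$.

**THEOREM 5.** *Consider the two-echelon supply chain problem with arbitrary nonnegative costs.*

*(a) A MIP-polynomial algorithm computes $V$ and a feasible $x$ with $Z(x)\le\Gamma(n)V$.*

*(b) Fix $\varepsilon\in(0,1)$ and let $g(n)=(1-\varepsilon)\ln n/\ln\ln n$. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no MIP-polynomial algorithm returns a feasible $x$ with $Z(x)\le g(n)\,Opt$ on all instances with sufficiently large $n$. The same holds for returning a number in $[Opt/g(n),Opt]$.*

## 6. Conclusion

The reformulation of HJPR brings the cost of the best randomized first-stage decision within reach of polynomially many MIPs. We have shown that this bound is the best possible in the worst case on every class closed under copying and restriction, unless the polynomial hierarchy collapses. For the Benders algorithm the limitation is unconditional. The threshold is $\gamma(\lambda)$ for nurse planning with budget constraints, and $(1+o(1))\ln n/\ln\ln n$ for the supply chain problem with general costs.

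Better guarantees must therefore use additional structure. Two cases that we leave open are the exact threshold for nurse planning without budget constraints and the threshold for the supply chain problem with metric costs.

---

# Electronic Companion

## EC.1. Proof of Theorem 1

Let $\mathcal Z=\operatorname{conv}(\mathcal X,\mathcal Y')$. As the convex hull of a bounded rational mixed-integer set, it is a polytope whose vertices have polynomial encoding length.

**Part (a).** Every $(x,y')\in(\mathcal X,\mathcal Y')$ satisfies $\ell_{w(u)}(x,y')\ge F(x,u)$. If each $y'_{ks}$ is optimal for its block, equality holds for all $u$ at once.

Given $\mu$, attach such an optimal $y'$ to each point of its support and take the mean. This gives a point of $\mathcal Z$ with objective value $\max_u\mathbb E_\mu F(x,u)$. Conversely, writing a point of $\mathcal Z$ as a convex combination of vertices gives a distribution whose value is no larger than that of the point.

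Problem (1) is a rational linear program. It therefore has an optimal solution that is a rational convex combination of vertices, and a common denominator $q$ gives the required list.

**Part (b).** For rational polyhedra with a known bound on vertex or facet encoding length, exact optimization and exact separation reduce to each other in polynomial time (Grötschel et al. 1988, Theorem 6.4.9). A MIP optimizes over $\mathcal Z$, so we can separate over $\mathcal Z$. The subproblem separates the inequalities $\theta\ge\ell_{w(u)}(x,y')$. Hence we can separate over the epigraph of (1), and so we can minimize $\theta$ over it.

**Part (c).** By the minimax theorem, some $\bar w\in\operatorname{conv}\{w(u):u\in\mathcal U\}$ satisfies $\min_{\mathcal Z}\ell_{\bar w}=V$. By Carathéodory's theorem, $\bar w$ is a convex combination of the vectors $w(u)$ for a set $\mathcal R$ of at most $1+\sum_k|\mathcal S_k|$ scenarios. Then $\max_{u\in\mathcal R}\ell_{w(u)}\ge\ell_{\bar w}\ge V$ on $\mathcal Z$. □

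## EC.2. Proof of Theorem 2

Draw $x_1,\dots,x_N$ independently and uniformly from the list. For $u\in\mathcal R$, let $W_u=\sum_iF(x_i,u_i)-Nv$. This variable has nonpositive mean, and each of its $N$ independent terms has range at most $\Delta$. Hoeffding's lemma gives $\mathbb Ee^{tW_u}\le e^{t^2N\Delta^2/8}$ for $t>0$. By Jensen's inequality,
$$\mathbb E\max_{u\in\mathcal R}W_u\le\frac1t\ln\sum_{u\in\mathcal R}\mathbb Ee^{tW_u}\le\frac{\ln m}t+\frac{tN\Delta^2}8.$$
The infimum over $t$ is $\Delta\sqrt{N\ln m/2}$. Some outcome is no larger than the expectation, and every outcome is feasible for $I^N$. □

## EC.3. Proof of Lemma 1

We use the following list-decoding theorem of Guruswami and Sudan (1999), with the root-finding step of Roth and Ruckenstein (2000).

> Let $p$ be prime, and let $\nu$ distinct points of $\mathbb F_p^2$ be given, whose first coordinates may repeat. For integers $r\geq 1$ and $t>\sqrt{r\nu}$, all polynomials of degree at most $r$ that pass through at least $t$ of the points can be listed in deterministic time polynomial in $\nu$, $r$, and $p$.

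**The code.** Choose a prime $p$ with $64rq/\eta^4\le p\le128rq/\eta^4$. Set $N=p^3$ and index the rows of a table by $(a,b,c)\in\mathbb F_p^3$.

Define $\psi:\mathbb F_p\to\{1,\dots,q\}$ by reducing the representatives $0,\dots,p-1$ modulo $q$ and adding 1. The numbers $\omega_j=|\psi^{-1}(j)|/p$ satisfy
$$\sum_j|\omega_j-1/q|\le q/p\le\eta/4.\tag{EC.1}$$
For $\alpha\in\{0,1\}^r$, let $f_\alpha(X)=\sum_{l=1}^r\alpha_lX^{l-1}$. The codeword of $\alpha$ selects column $\psi(bf_\alpha(a)+c)$ in row $(a,b,c)$.

Fix a table $T$. For $a,s\in\mathbb F_p$, define
$$D_a(s)=\frac1{p^2}\sum_{b,c}\Big(T_{(a,b,c),\,\psi(bs+c)}-\bar T_{(a,b,c)}\Big),$$
which is at most 1. We say that $T$ *exposes* $\alpha$ if $\frac1p\sum_aD_a(f_\alpha(a))>\eta$. This happens exactly when the codeword of $\alpha$ violates the inequality in part (c).

**Few symbols have a large excess.** Let $\Lambda_a=\{s:D_a(s)>\eta/2\}$. We claim that
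$$|\Lambda_a|\le16q/\eta^2.\tag{EC.2}$$
Suppose that $\Lambda_a$ is nonempty. Draw $(b,c)$ uniformly from $\mathbb F_p^2$, and let $\pi_j$ be the fraction of elements $s\in\Lambda_a$ with $\psi(bs+c)=j$. The variables $bs+c$ are uniform and pairwise independent. Hence $\mathbb E\pi_j=\omega_j$ and $\operatorname{Var}\pi_j\le\omega_j/|\Lambda_a|$.

Averaging $D_a$ over $\Lambda_a$, and using (EC.1) and the Cauchy–Schwarz inequality, we obtain
$$\frac\eta2<\mathbb E\sum_j\Big(\pi_j-\frac1q\Big)T_{(a,b,c),j}\le\frac\eta4+\sum_j\sqrt{\frac{\omega_j}{|\Lambda_a|}}\le\frac\eta4+\sqrt{\frac q{|\Lambda_a|}}.$$
This proves (EC.2).

**Listing the exposed assignments.** Suppose that $T$ exposes $\alpha$. Since $D_a\le1$ everywhere and $D_a\le\eta/2$ outside $\Lambda_a$, we have $f_\alpha(a)\in\Lambda_a$ for more than $\eta p/2$ values of $a$.

By (EC.2), there are $\nu\le16qp/\eta^2$ points $(a,s)$ with $s\in\Lambda_a$. The choice of $p$ gives $\eta p/2\ge\sqrt{r\nu}$. The list-decoding theorem, with $t=\lfloor\eta p/2\rfloor+1$, therefore produces a list containing $f_\alpha$ for every exposed $\alpha$. Testing the members of this list gives exactly the exposed assignments, in polynomial time.

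**The verifier.** The verifier computes the exposed assignments. It accepts if the certificate contains, for each exposed $\alpha$, a vector $\beta$ that makes $\varphi(\alpha,\beta)$ false.

If all rows of $T$ are equal, then $D_a(s)\le\eta/4$ by (EC.1), so nothing is exposed. This proves (a). If $\Phi$ is false, every $\alpha$ has a refutation, which proves (b). If $\Phi$ is true, some $\alpha$ has no refutation. No accepted table exposes this $\alpha$, so its codeword satisfies (c). □

## EC.4. Proof of Theorem 3

Take the list $x^1,\dots,x^q$ of Theorem 1(a). Choose a rational $\Delta>0$ with $0\le F(x^j,u)\le\Delta$ for all $j$ and $u$. These data depend only on $I$. Apply Lemma 1 with accuracy $\eta'=1/\lceil\Delta/\eta\rceil$, and associate with $u\in\mathcal U^N$ the table
$$T_{ij}(u)=F(x^j,u_i)/\Delta.$$

We can construct in polynomial time a Boolean circuit that reads a binary encoding of $u$ and a certificate, computes $T(u)$, and runs the verifier. Introduce a binary uncertain parameter for each input and each gate. Linear constraints link the encoding to $u$, enforce the gates, and set the output to 1. This defines $I_\Phi$. Its uncertainty set projects onto the vectors $u\in\mathcal U^N$ whose table is accepted.

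By Lemma 1(a), every scenario $(u_0,\dots,u_0)$ with $u_0\in\mathcal U$ survives. Hence $I_\Phi$ is a restriction of $I^N$, with the same lists and the same feasible first-stage solutions.

If $\Phi$ is false, all scenarios survive and $Opt(I_\Phi)=N\,Opt(I)$. If $\Phi$ is true, use solution $x^{j_i}$ in copy $i$, where the $j_i$ are given by Lemma 1(c). Every surviving scenario then has cost
$$\sum_iF(x^{j_i},u_i)\le\sum_i\frac1q\sum_jF(x^j,u_i)+\Delta\eta'N\le N(V(I)+\eta).\qquad\square$$

## EC.5. Proof of Lemma 2

On each day, the shortage of the plan $x(\mathcal H)$ is at most the number of needed shifts outside $\mathcal H$. Therefore
$$F(x(\mathcal H),u)\le C_0+|\mathcal H|+\lambda|\mathcal E(u)\setminus\mathcal H|.\tag{EC.3}$$
Equality holds when $\mathcal H$ consists of the lowest-numbered shifts of each day, and every feasible plan has this form.

**Validity of $L$.** For a feasible plan written in this form,
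$$\frac1m\sum_{i=1}^mF(x,u^i)=C_0+|\mathcal H|+\sum_{e\notin\mathcal H}\frac{\lambda n_e}m\ge L.$$
A maximum is at least an average, so $LB(\mathcal R)\ge L$. Taking expectations over $x$ and applying Theorem 1(a) gives $V\ge L$.

**Quality of the iterates.** Fix a shift $e$ and omit it from the notation $z_e^i$. Let $b^i=1-\lambda\mathbf 1[e\in\mathcal E(u^i)]$. The contribution of $e$ to $\sum_iG(z^i)$ is
$$A_e=\sum_{i=1}^m(1-z^ib^i).$$
For $\zeta\in[0,1]$, the projection in Line 5 satisfies $(z^i+\sigma b^i-z^{i+1})(\zeta-z^{i+1})\le0$. Hence
$$\sigma b^i(\zeta-z^{i+1})\le(z^{i+1}-z^i)(\zeta-z^{i+1})\le\tfrac12\big[(\zeta-z^i)^2-(\zeta-z^{i+1})^2\big].$$
Summing over $i$ and using $z^1=1$ gives
$$A_e\le\sum_i(1-\zeta b^i)+\frac{(1-\zeta)^2}{2\sigma}+\sum_ib^i(z^{i+1}-z^i).\tag{EC.4}$$

Let $W^+$ and $W^-$ be the total upward and downward movement of $z^i$. Upward moves have $b^i=1$ and downward moves have $b^i=1-\lambda$. The last sum in (EC.4) therefore equals $W^++(\lambda-1)W^-$. This is at most $\lambda W^-$, because $z^1=1$ implies $W^+\le W^-$. Moreover,
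$$W^-\le\sigma\lambda n_e\qquad\text{and}\qquad W^-\le1+W^+\le1+\sigma m.$$

Taking $\zeta=1$ and using the first bound gives $A_e\le(1+\eta/2)\lambda n_e$. Taking $\zeta=0$ and using the second gives
$$A_e\le m+\frac\lambda\eta+\lambda+\frac{\eta m}2\le(1+\eta)m,$$
since $\eta m/2\ge2\lambda/\eta\ge\lambda/\eta+\lambda$. Thus $A_e\le(1+\eta)\min\{m,\lambda n_e\}$. Summing over $e$ yields $\frac1m\sum_iG(z^i)\le(1+\eta)L$. □

## EC.6. Proof of Lemma 3

Write $\gamma=\gamma(\lambda)$ and define
$$h(s)=\min\{1,\lambda(1-s)^+\}.$$
This function equals $1$ on $[0,\kappa]$ and $\lambda(1-s)^+$ on $[\kappa,\infty)$.

Fix $j$ and let $t=\kappa^{-j}$. If $e\in\mathcal H_j$, then $h(tz_e)=1$. If $e\notin\mathcal H_j$, then $tz_e\ge\kappa$, and so $\lambda\le h(tz_e)+\lambda tz_e$. By (EC.3),
$$Z(x(\mathcal H_j))\le C_0+\sum_{e\in\mathcal E}h(\kappa^{-j}z_e)+\kappa^{-j}\lambda\max_u\sum_{e\in\mathcal E(u)}z_e.\tag{EC.5}$$

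We average these inequalities with the nonnegative weights
$$\pi_j=\frac{\gamma\kappa^j}\lambda\quad(0\le j<J),\qquad\pi_J=\frac{\gamma\kappa^J(\lambda-J)}\lambda.$$
Since $1-\kappa=1/\lambda$, definition (2) gives
$$\sum_j\pi_j=\gamma\Big(1-\frac{J\kappa^J}\lambda\Big)=1,\qquad\sum_j\pi_j\kappa^{-j}=\gamma.$$
We also have $\pi_J\le\gamma\kappa^J/\lambda$. For $s\in[0,1]$ it follows that
$$\sum_{j=0}^J\pi_jh(\kappa^{-j}s)\le\gamma\sum_{j=0}^\infty\min\{\kappa^j-\kappa^{j+1},(\kappa^j-s)^+\}=\gamma(1-s).$$
The equality holds because the $j$-th term is the length of $[\kappa^{j+1},\kappa^j]\cap[s,1]$. As $\gamma\ge1$, the weighted average of (EC.5) is at most $\gamma G(z)$. □

## EC.7. Proof of Lemma 4

Let $\tau$ be a positive integer. There are $\lceil\lambda\tau\rceil$ days of class $0$ and $\lceil\tau\kappa^{-j}\rceil$ days of class $j$ for $j=1,\dots,J$. A day $d$ of class $j$ has weight $a_d=\kappa^j$.

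Each day has $M_d=1$ and its own patient. This patient is either in the ward on that day only ($u_d=1$) or does not reach the ward within the horizon ($u_d=0$). The budget constraint is $\sum_da_du_d\le\tau$. Since $\rho\le\delta$, we have $r_d(u)=u_d$, $C_0=0$, and one shift per day.

The identity $\kappa^{-j}=\lambda(\kappa^{-j}-\kappa^{-(j-1)})$ gives
$$\sum_{j=i+1}^J\kappa^{-j}=\lambda(\kappa^{-J}-\kappa^{-i}),\qquad0\le i\le J.\tag{EC.6}$$

**Upper bound on $V$.** Leave each day $d$ unstaffed with probability $a_d$. The expected second-stage cost is at most $\lambda\tau$ in every scenario. By Theorem 1(a) and (EC.6),
$$V\le\lambda\tau+\tau\sum_{j=1}^J(\kappa^{-j}-1)+J=\frac{\lambda\tau\kappa^{-J}}{\gamma(\lambda)}+J.$$

**Lower bound on $Opt$.** Let $\mathcal A$ be the set of days that a plan leaves unstaffed. The worst shortage is the value of a knapsack problem with unit profits. By duality, its linear relaxation has value
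$$\min_{t\ge0}\Big\{t\tau+\sum_{d\in\mathcal A}(1-ta_d)^+\Big\}.$$
A basic solution has at most one fractional entry, so the integer optimum is smaller by at most 1.

In the resulting bound on the cost, a staffed day contributes $1$ and an unstaffed day contributes $\lambda(1-ta_d)^+$. Both are at least $h(ta_d)$, with $h$ as in EC.6. Hence $Opt\ge\min_{t\ge0}H(t)-\lambda$, where
$$H(t)=\lambda\tau t+\lambda\tau h(t)+\tau\sum_{j=1}^J\kappa^{-j}h(t\kappa^j).$$
We show that $H(t)\ge\lambda\tau\kappa^{-J}$ in each of three cases.

*Case 1) $0\le t\le1$.* Here $h(t)\ge1-t$ and $h(t\kappa^j)=1$ for $j\ge1$. The bound follows from (EC.6) with $i=0$.

*Case 2) $\kappa^{-(i-1)}\le t\le\kappa^{-i}$ for some $1\le i\le J$.* Here $h(t\kappa^i)=\lambda(1-t\kappa^i)$ and $h(t\kappa^j)=1$ for $j>i$. Thus
$$H(t)\ge\lambda\tau\kappa^{-i}+\tau\sum_{j=i+1}^J\kappa^{-j}=\lambda\tau\kappa^{-J}.$$

*Case 3) $t\ge\kappa^{-J}$.* The first term of $H$ suffices.

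Therefore $Opt\ge\lambda\tau\kappa^{-J}-\lambda$, and $\liminf_{\tau\to\infty}Opt/V\ge\gamma(\lambda)$. Lemmas 2 and 3, with $\eta\to0$, give $Opt\le\gamma(\lambda)V$ on every instance. □

## EC.8. Proofs of Theorem 4 and Observation 1

**Theorem 4.** Line 4 solves $m$ subproblems and Line 9 solves $J+1$. The inequalities in (a) follow from Lemmas 2 and 3.

For (b), fix an instance of Lemma 4 whose gap exceeds $g$. Place $N$ copies on disjoint sets of consecutive days and apply Theorem 2. The horizon is proportional to $N$.

For (c), consider the class of instances with budget constraints and two local scenarios per patient. It is closed under copying. It is also closed under restriction, for two reasons. An additional binary parameter is a patient who reaches the ward in neither local scenario. Any linear inequality becomes a budget constraint when each indicator with a negative coefficient is replaced by one minus the indicator of that patient's other local scenario. Lemma 4 and Corollary 1(b) now give (c). □

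**Observation 1.** In one week, a day needs one nurse if a patient is present and none otherwise. Suppose that a plan leaves $s$ of days 1–3 and $t$ of days 4–5 unstaffed. Its worst-case cost is
$$5-s-t+\lambda\max\{s,\ \min(s,1)+\min(t,1)\}.$$
For $t=0$ this is at least 5, and $t=1$ is dominated by $t=2$. For $t=2$ and $s=0,1,2,3$, the costs are $3+\lambda$, $2+2\lambda$, $1+2\lambda$, and $3\lambda$. The optimum is therefore $1+2\lambda$.

Now take the list consisting of the empty plan and the plan that staffs days 1–3. If the first patient stays on days 1–3, these plans cost $3\lambda$ and $3$. Otherwise they cost $2\lambda$ and $3+\lambda$. The average is $\frac32(1+\lambda)$ in both cases, and the four values differ by at most 3. Theorem 2 applies with $\Delta=3$. □

## EC.9. Proof of Theorem 5

**Part (a).** Write $\Gamma=\Gamma(n)$ and compute an optimal solution $(\bar x,\bar y')$ of (1). Let $\bar Q_{ip}$ be the cost of the component of $\bar y'$ for customer $i$ and local scenario $p$. Then
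$$V=c(\bar x)+\max_u\sum_{i,p}\bar Q_{ip}u_{ip}.$$
Writing $(\bar x,\bar y')$ as a convex combination gives a random feasible $x$ with $\mathbb Ec(x)=c(\bar x)$ and $\mathbb EQ_{ip}(x)\le\bar Q_{ip}$.

Draw $\Gamma-1$ independent samples, and let $\hat x$ open every facility that is open in at least one of them. Opening more facilities cannot increase $Q_{ip}$. Markov's inequality therefore gives
$$\Pr[c(\hat x)>\Gamma c(\bar x)]\le\frac{\Gamma-1}\Gamma,\qquad\Pr[Q_{ip}(\hat x)>\Gamma\bar Q_{ip}]\le\Gamma^{-(\Gamma-1)}.$$
These bounds also hold when a mean is zero. Since $n\Gamma^{-(\Gamma-1)}<1/\Gamma$, some outcome avoids all these events.

Hence $(\mathcal X,\mathcal Y')$ contains a point with opening cost at most $\Gamma c(\bar x)$ and with cost at most $\Gamma\bar Q_{ip}$ in every component. These are $n+1$ linear constraints, so one MIP finds such a point. Its worst-case cost is at most $\Gamma V$.

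**Part (b).** Let $s=|\Phi|$, and let $C$ be an integer constant to be chosen below. All asymptotic statements are for $s\to\infty$.

*Parameters.* Let $\Gamma$ be the least integer with $\Gamma^\Gamma\ge s^C$, so that $\Gamma\ln\Gamma=(1+o(1))C\ln s$. Set
$$q=\Gamma^2\lceil\ln\Gamma\rceil,\qquad n_0=\binom q\Gamma,\qquad\eta=\Gamma^{-2}.$$
The bounds $\Gamma^\Gamma\le n_0\le(e\Gamma\lceil\ln\Gamma\rceil)^\Gamma$ give $\ln n_0=(1+o(1))\Gamma\ln\Gamma$. In particular, $n_0$ is polynomial in $s$. Let $N$ be given by Lemma 1.

*The instance.* There is one second-layer facility, and all its costs are zero. There are $N$ groups, each with $q$ first-layer facilities of opening cost 1.

Group $i$ has a customer $(i,A)$ for each $\Gamma$-element subset $A$ of its facilities. This customer is either active ($u_{iA}=1$) and demands one unit of product 1, or is inactive and demands none of it. Delivering that unit costs $\Gamma$ from a facility in $A$, zero from any other facility of group $i$, and $\Gamma+1$ from a facility of another group.

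All other products have zero transportation costs and serve only to impose budget constraints. As in EC.8, they let us impose any linear constraint on the indicators. An additional binary parameter is a customer with two local scenarios who demands only such products.

We first require that at most one customer per group be active. Then
$$T_{ij}(u)=\sum_{A\ni j}u_{iA}$$
is a binary table whose row means are at most $\Gamma/q$. We next require that the verifier of Lemma 1 accept this table. To do so, we link $Nq$ binary parameters to its entries by linear equations and encode the verifier's circuit as in EC.4. The construction takes polynomial time.

*Case 1) $\Phi$ is false.* The active customers can be chosen independently in the groups. Consider any feasible solution and any group. If the group has more than $\Gamma$ open facilities, their opening cost is at least $\Gamma+1$. If it has between 1 and $\Gamma$, activate a customer whose set $A$ contains all of them, and the group costs at least $1+\Gamma$. If it has none, any active customer costs $\Gamma+1$. Hence
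$$Opt\ge N(\Gamma+1).$$

*Case 2) $\Phi$ is true.* Open the second-layer facility and facility $j_i$ in group $i$, with $j_i$ from Lemma 1(c). Every admissible scenario costs
$$N+\Gamma\sum_iT_{ij_i}(u)\le N\Big(1+\frac{\Gamma^2}q+\Gamma\eta\Big)=N(1+o(1)).$$

*Size of the instance.* The circuit reads only the $N\times q$ table and the certificate, and $q,1/\eta\le s$ for large $s$. Thus $N$ and the size of the circuit are bounded by a power of $s$ whose exponent does not depend on $C$. It follows that $n_0\le n\le n_0s^{c}$ for an absolute constant $c$ and all large $s$. Consequently,
$$\ln n\le\Big(1+\frac cC+o(1)\Big)\Gamma\ln\Gamma,\qquad\ln\ln n\ge\ln\Gamma.$$

Choose $C$ so that $(1-\varepsilon)(1+c/C)<1$. For large $s$, the ratio $(1-o(1))(\Gamma+1)$ between the bounds in the two cases then exceeds $g(n)$. As in the proof of Corollary 1, either type of algorithm would decide $\Phi$ in polynomial time with an NP oracle. The finitely many smaller formulas are decided by enumeration. □
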